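\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Top}{Top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ED}{\operatorname{ED}}

\title{Well-Posedness of Sparse Inverse Optimal Transport for Low-Dimensional Costs
on Random Points: A Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic and other sparse regularizers produce transport plans with many zeros, and the inverse optimal transport problem is then ill-posed in general. We prove that it is well-posed for geometric costs, down to logarithmic sparsity. Let the cost be a squared distance or a bilinear form between two unknown clouds of $n$ points in $\R^d$, sampled from densities bounded above and below on convex bodies. Let the marginal weights be comparable to $1/n$, and let the regularizer be known and of power-type growth. With high probability, every plan with at least $K\log n$ nonzero entries in each row and column determines the whole cost among costs of dimension at most $d$, up to row and column shifts. The inverse is locally Lipschitz, with a constant polynomial in the sparsity. For fixed $d$ it can be computed exactly with a number of arithmetic operations linear in the number of nonzero entries. The order $\log n$ is optimal. We also show that a sparse plan with continuous potentials on a closed connected manifold determines the Riemannian metric.
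\end{abstract}

\section{Introduction}

Optimal transport (OT) turns a cost into a coupling. For probability vectors $\mu,\nu\in\R^n$, let $\mathcal U(\mu,\nu)$ be the set of nonnegative matrices with row sums $\mu$ and column sums $\nu$. A strictly convex function $\phi$ and a weight $\gamma>0$ define the Bregman-regularized plan
\[
\mathcal F(C):=\argmin_{X\in\mathcal U(\mu,\nu)}\ \langle C,X\rangle+\gamma\sum_{i,j}\phi(X_{ij}).
\]
\textit{Inverse optimal transport} (IOT) \cite{stuart,li} asks for $C$ when $X=\mathcal F(C)$ is observed.

Bao, Li and Yang \cite{bao} showed that the answer depends on the slope of $\phi$ at zero. When this slope is $-\infty$, the plan is positive and determines $C$ up to row and column shifts, as was known for the entropy \cite{chiu}. Symmetric costs with zero diagonal then satisfy
\begin{equation}\label{eq:dense}
\|C-\tilde C\|_\infty\le 2\gamma\|\phi'(X)-\phi'(\tilde X)\|_\infty .
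\end{equation}
When the slope is finite, as for $\phi(t)=t^2/2$, the plan can have zeros, and raising the cost at a zero leaves the plan unchanged. Their $2\times2$ examples show that uniqueness can fail even for Euclidean distance matrices, and sparse observations are the first open direction they list. The later multi-plan model of \cite{baosun} again assumes positive plans. For unregularized transport, \cite{ggm} studies identifiability on finite spaces from collections of observations. A single smooth Monge map is used in \cite{ppt} to identify a bilinear cost, but there the points are known and the unknown is a $d\times d$ matrix.

A sparse plan reveals some entries of the cost, up to shifts, so the question is one of matrix completion. The usual results concern prescribed or randomly chosen entries \cite{singer}, or pairs of points within a fixed distance \cite{aspnes,javanmard}. Closest to our setting is \cite{liu}, which completes a positive semidefinite matrix from its positive entries when these contain suitable full blocks. In IOT the existence of such blocks is the main difficulty. The visible entries are selected by the plan, which depends on all the unknown points and weights at once.

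Sharp pointwise descriptions of the support are known for continuous marginals under regularity assumptions \cite{ggk,ckx,gn}; see also \cite{gk}, and \cite{yang} for its total volume. We need information at every point, including the boundary, with irregular weights, and at a scale that contains only $\log n$ sample points.

Our results are as follows. The first three concern costs $C_{ij}=a_i+b_j-\langle x_i,y_j\rangle$ on unknown points in $\R^d$, with $d$ fixed, sampled from densities bounded above and below on convex bodies. The weights are comparable to $1/n$, and $\phi'-\phi'(0)$ has power-type growth.

\begin{itemize}
\item[1.] \textbf{Uniqueness and Stability from One Sparse Plan:} If every row and column has at least $m\ge K\log n$ nonzero entries, the plan determines the cost among all costs of this form, up to shifts. Estimate \eqref{eq:dense} holds locally, modulo shifts, with an extra factor $K(n/m)^{3+2/d}$ (Theorem~\ref{thm:main}). One event of high probability covers all $\gamma$ and all admissible marginals.

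\item[2.] \textbf{Optimality of the Logarithm:} For squared distances between uniform points in a cube, with uniform marginals, uniqueness fails for plans that still have $c\log n$ nonzero entries in every row. In this model we locate the transition in $\gamma$ up to constant factors (Theorem~\ref{thm:sharp}).

\item[3.] \textbf{Exact Recovery in Linear Time:} A peeling algorithm recovers the cost in factored form, in exact arithmetic, in time linear in the number of nonzero entries (Proposition~\ref{prop:peel}). For all admissible marginals, an explicit choice of $\gamma$ gives a plan with $O(n\log n)$ nonzero entries that determines the cost outside any fixed thin boundary layer (Theorem~\ref{thm:gamma}).

\item[4.] \textbf{Riemannian Costs:} On a closed connected manifold with squared distance cost, one sparse plan with continuous potentials determines the metric (Theorem~\ref{thm:riem}). For comparison, \cite{zhai} recovers the metric up to scale from the unregularized maps between all pairs of marginals.
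\end{itemize}

The main new step is a structure theorem for the support (Lemmas~\ref{lem:local} and~\ref{lem:block}): it contains overlapping positive blocks throughout the domain. Comparing masses on convex sections of arbitrary shape is an idea from Caffarelli's regularity theory \cite{caffarelli}, although we use no regularity theorem. Gluing blocks together is the familiar trilateration argument \cite{aspnes,liu}.

Section~\ref{sec:notation} states the assumptions and Section~\ref{sec:forward} studies the support. Section~\ref{sec:well} proves well-posedness, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:end} lists what remains open.

\section{Notations and Preliminaries}\label{sec:notation}

We write $(a\oplus b)_{ij}=a_i+b_j$ and $t_+=\max\{t,0\}$. The volume of a set $A\subset\R^d$ is $|A|$, and $\|\cdot\|_\infty$ is the entrywise norm. Adding $a\oplus b$ to a cost does not change its plan, so we put
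\[
\|C\|_\sim:=\min_{a,b}\|C+a\oplus b\|_\infty
\]
and write $C\sim\tilde C$ when $\|C-\tilde C\|_\sim=0$. The \emph{costs of dimension at most $d$} are
\[
\mathcal R_d:=\{C:\ C_{ij}=a_i+b_j-\langle x_i,y_j\rangle\ \text{ for some } a,b\in\R^n,\ x_i,y_j\in\R^d\}.
\]
This class contains the squared distances between two clouds and the bilinear matching costs $-x_i^\top Ay_j$. Taking $y_j=2x_j$, it also contains the set $\ED_d$ of matrices $(|x_i-x_j|^2)_{ij}$ with $x_i\in\R^d$. A symmetric matrix $H$ with zero diagonal satisfies $2H_{ij}=H_{ij}+H_{ji}-H_{ii}-H_{jj}$. Hence
\begin{equation}\label{eq:ed}
\|C-\tilde C\|_\infty\le2\|C-\tilde C\|_\sim\qquad(C,\tilde C\in\ED_d).
\end{equation}

\begin{asmp}\label{as:phi}
The function $\phi\in C^1([0,1])$ is strictly convex. For some $\alpha\in(0,1]$ and $L\ge1$, the function $\chi:=\phi'-\phi'(0)$ satisfies
\[
L^{-1}(t/t')^{\alpha}\le\chi(t)/\chi(t')\le L(t/t')^{1/\alpha}\qquad(0<t'\le t\le1).
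\]
\end{asmp}

This covers $t^p$ for every $p>1$, and every $\phi\in C^2([0,1])$ with $\phi''>0$. We set $\chi(t)=t\chi(1)$ for $t>1$, which preserves both bounds.

\begin{asmp}\label{as:pts}
The true cost $C\in\mathcal R_d$ has points $x_i\in\Omega$ and $y_j\in\Omega'$, where $\Omega,\Omega'\subset\R^d$ are compact convex sets with nonempty interior. There are $\Lambda\ge1$ and $\tau\ge d+1$ such that:
\begin{itemize}
\item[(A1)] Any $d+1$ of the $x_i$ are affinely independent, and every compact convex $A\subset\Omega$ satisfies
\[
\Lambda^{-1}n|A|-\tau\le\#\{i:x_i\in A\}\le\Lambda n|A|+\tau .
\]
The same holds for the $y_j$ in $\Omega'$.
\item[(A2)] All weights $\mu_i,\nu_j$ lie in $[1/(\Lambda n),\Lambda/n]$.
\end{itemize}
\end{asmp}

Random clouds satisfy (A1) with $\tau$ of order $\log n$. The proof is in the Appendix.

\begin{lem}\label{lem:random}
Let each cloud be an i.i.d.\ sample of size $n\ge2$ from a density on its convex body that lies between two positive constants. The two clouds may be dependent. With probability at least $1-1/n$, (A1) holds with $\tau=\tau_0\log n$, where $\Lambda$ and $\tau_0$ depend only on $d$ and the density bounds.
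\end{lem}

Unless stated otherwise, all constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\Omega,\Omega',\Lambda,\alpha,L$. They never depend on $n$, $\tau$ or $\gamma$.

We use one classical fact. Let $A$ be compact with $|\conv A|>0$. Let $P$ be a simplex of largest volume with vertices in $A$, and let $b$ be its centroid. By maximality, the barycentric coordinates of every point of $A$ are at most $1$, which means that
\begin{equation}\label{eq:simplex}
P\subset\conv A\subset b-d(P-b).
\end{equation}
By (A1) and \eqref{eq:simplex}, any $q\ge2\tau$ points of one cloud include the vertices of a simplex of volume $\gtrsim q/n$.

\section{Bregman Regularized Optimal Transport with Sparse Plans}\label{sec:forward}

\subsection{Optimality conditions}

The constraints are linear and the objective is convex and $C^1$. So $X\in\mathcal U(\mu,\nu)$ equals $\mathcal F(C)$ if and only if there are $u,v\in\R^n$ with
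\begin{equation}\label{eq:kkt}
\gamma\chi(X_{ij})=(s_{ij})_+,\qquad s:=u\oplus v-C;
\end{equation}
compare \cite[Lemma 1]{bao}. For $C\in\mathcal R_d$ we rewrite this as
\begin{equation}\label{eq:s}
nX_{ij}=\theta(s_{ij}),\qquad s_{ij}=\langle x_i,y_j\rangle-f_i-g_j,\qquad \theta(t):=n\chi^{-1}(t_+/\gamma).
\end{equation}
Assumption~\ref{as:phi} gives
\begin{equation}\label{eq:growth}
(T/L)^\alpha\,\theta(t)\le\theta(Tt)\le(LT)^{1/\alpha}\,\theta(t)\qquad(T\ge1,\ t>0).
\end{equation}
Row $i$ and column $j$ are \emph{neighbors} if $s_{ij}>0$. By (A2), the row and column sums of $\theta(s_{ij})$ lie in $[\Lambda^{-1},\Lambda]$. Hence any $q$ rows have at least $q/\Lambda^2$ neighbors in total, and so do any $q$ columns. We call this \emph{mass balance}. We say that row $i$ lies in a set if $x_i$ does, and likewise for columns.

\subsection{Local structure of the support}

Throughout this subsection, Assumptions~\ref{as:phi} and~\ref{as:pts} hold. Put $k_0=K_0\tau$, where $K_0\ge1$ is a large constant, and suppose $n\ge2\Lambda k_0$. The constants in Lemmas~\ref{lem:local} and~\ref{lem:block} do not depend on $K_0$.

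Fix any $x\in\Omega$, not necessarily a sample point. The \emph{deficit} of column $j$ at $x$ is
\[
D_j=D_j(x):=\max_l\big(\langle x,y_l\rangle-g_l\big)-\big(\langle x,y_j\rangle-g_j\big)\ge0 .
\]
Choose $j_0$ with $D_{j_0}=0$. For $t>0$ define the compact convex set
\[
B_t:=\Big\{\sum_j\lambda_jy_j:\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jD_j\le t\Big\}\subset\Omega'.
\]
Mixing the weights with the unit mass at $j_0$ shows that
\begin{equation}\label{eq:scale}
B_t\subset B_{Tt}\subset y_{j_0}+T(B_t-y_{j_0})\qquad(T\ge1).
\end{equation}
Thus $|B_t|$ is continuous in $t$. For $t\ge\max_jD_j$ we have $B_t=Y:=\conv\{y_j\}$, and $n|Y|\ge n/(2\Lambda)\ge k_0$ by (A1). We can therefore choose $h=h(x)>0$ with
\[
n|B_h|\min\{\theta(h),1/k_0\}=1 .
\]
Write $B=B_h$ and $k=k(x)=n|B|$. Then
\begin{equation}\label{eq:k}
k\ge k_0,\qquad k\theta(h)\ge1,\qquad\text{and }\ k\theta(h)=1\ \text{ if }k>k_0 .
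\end{equation}
The width of $B$ defines convex neighborhoods of $x$:
\[
w(e):=\max_{y,y'\in B}\langle e,y-y'\rangle,\qquad U_t:=\{z\in\Omega:\ w(z-x)\le th\}.
\]
For each row there is an affine function $\sigma_i$ with gradient $x_i-x$ such that
\[
s_{ij}=\sigma_i(y_j)-D_j\qquad\text{for all }j .
\]
Its oscillation (maximum minus minimum) on $B$ is $w(x_i-x)$. Since $y_j\in B_{h+D_j}$, \eqref{eq:scale} gives
\begin{equation}\label{eq:compare}
|s_{ij}-s_{ij_0}+D_j|\le t(h+D_j)\qquad\text{whenever }x_i\in U_t .
\end{equation}

\begin{lem}[Rows Near a Point]\label{lem:local}
If $K_0$ is large enough, the following hold for every $x\in\Omega$.
\begin{itemize}
\item[(a)] $n|U_t|\gtrsim t^dk$ for $0<t\le1$, and $U_{1/2}$ contains a row.
\item[(b)] If $x_i\in U_{1/2}$ and $s_{ij}>0$, then $s_{ij}\lesssim h$ and $D_j\lesssim h$. The rows in $U_{1/2}$ have $O(k)$ neighbors in total, and $n|U_{1/2}|\lesssim k$.
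\item[(c)] $k\lesssim nh^{d/2}$ and $\max_jD_j\lesssim1+h$.
\end{itemize}
\end{lem}

\begin{proof}
Let $P$ be a simplex of largest volume in $B$, with vertices $p_0,\dots,p_d$ and centroid $b$. By \eqref{eq:simplex}, $n|P|\ge d^{-d}k$ and $w(x_i-x)\le d\osc_P\sigma_i$. Put
\[
\beta=\frac1{4(d+1)},\qquad c_1=\frac{(\beta/d)^d}{3\Lambda},
\]
and take $K_0\ge\Lambda^2/c_1$, so that $\tau\le c_1k/\Lambda^2$. By (A1), each of the simplices $P_p:=p+\beta(P-p)$, $p\in P$, contains at least $2c_1k$ columns.

\emph{Step 1: few columns in $P$ have a large deficit.}
Apply Carath\'eodory's theorem to the points $(y_l,D_l)\in\R^{d+1}$, once for each vertex of $P$. We obtain a set $Z$ of at most $(d+1)(d+2)$ columns such that every $y\in P$ is a convex combination $\sum_{l\in Z}\lambda_ly_l$ with $\sum_{l\in Z}\lambda_lD_l\le h$.

Let $T\ge2$, and call column $j$ \emph{bad} if $y_j\in P$ and $D_j>Th$. If $i$ is a neighbor of a bad column $j$, the weights representing $y_j$ give
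\[
\sum_{l\in Z}\lambda_ls_{il}\ge\sigma_i(y_j)-h>D_j-h>(T-1)h .
\]
So $s_{il}>(T-1)h$ for some $l\in Z$. Column sums are at most $\Lambda$, so there are at most $\Lambda\,\#Z/\theta((T-1)h)$ such rows. By mass balance, \eqref{eq:growth} and \eqref{eq:k}, the number of bad columns is at most
\[
\Lambda^3\,\#Z\,\big(L/(T-1)\big)^\alpha k .
\]
Fix $T$ so that this is at most $c_1k$.

\emph{Step 2: a bound for every row.}
Let $i$ be any row, and let $p$ maximize $\sigma_i$ on $P$. At least $c_1k$ columns in $P_p$ are not bad. The row sum is at most $\Lambda$, so one of them has
\[
\theta(s_{ij})\le\Lambda/(c_1k)\le(\Lambda/c_1)\,\theta(h).
\]
By \eqref{eq:growth}, $s_{ij}\lesssim h$, and hence $\sigma_i(y_j)=s_{ij}+D_j\le T_1h$ for a constant $T_1\ge1$. On $P_p$ we have $\sigma_i\ge\max_P\sigma_i-\beta\osc_P\sigma_i$. Therefore
\begin{equation}\label{eq:key}
\max_P\sigma_i\le T_1h+\beta\osc_P\sigma_i .
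\end{equation}

\emph{Step 3: proof of (a).}
The barycentric coordinates of a point of $P_b$ are at least $(1-\beta)/(d+1)\ge2\beta$. If $i$ is a neighbor of a column $j$ in $P_b$, then \eqref{eq:key} gives
\[
0<\sigma_i(y_j)\le\max_P\sigma_i-2\beta\osc_P\sigma_i\le T_1h-\beta\osc_P\sigma_i .
\]
Thus $x_i\in U_{T_2}$ with $T_2=dT_1/\beta$. By mass balance there are at least $2c_1k/\Lambda^2$ such rows, so $n|U_{T_2}|\ge c_1k/\Lambda^3$ by (A1). Since $\Omega$ is convex, $U_t$ contains $x+(t/T_2)(U_{T_2}-x)$. This gives the volume bound. By (A1), $U_{1/2}$ contains a row once $K_0$ is large.

\emph{Step 4: proof of (b).}
Let $x_i\in U_{1/2}$. Since $y_{j_0}\in B$, \eqref{eq:key} gives $s_{ij_0}=\sigma_i(y_{j_0})\le(T_1+1)h$. Then \eqref{eq:compare} gives
\[
s_{ij}\le(T_1+2)h-D_j/2 ,
\]
which proves the first claim. All neighbors of these rows lie in $B_{2(T_1+2)h}$, which contains $O(k)$ columns by \eqref{eq:scale} and (A1). By mass balance, $U_{1/2}$ contains $O(k)$ rows, and (A1) bounds its volume.

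\emph{Step 5: proof of (c).}
By \eqref{eq:simplex}, $w(e)\asymp\max_l|\langle e,p_l-p_0\rangle|$. Hence
\begin{equation}\label{eq:polar}
|\{e:w(e)\le h\}|\asymp h^d/|P|\asymp nh^d/k .
\end{equation}
With (a), this gives $k\lesssim n|U_1|\lesssim n^2h^d/k$. Finally, every column $j$ has a neighbor $i$, and $\osc_{\Omega'}\sigma_i\le\diam\Omega\diam\Omega'$. So \eqref{eq:key} gives $D_j<\sigma_i(y_j)\lesssim h+1$.
\end{proof}

For $0<q\le n$, let $\Top_q(x)$ be the set of columns $j$ such that fewer than $q$ columns $l$ have $D_l(x)<D_j(x)$. It has at least $q$ elements.

\begin{lem}[Positive Blocks]\label{lem:block}
There is a constant $\kappa\in(0,1)$ such that the following holds if $K_0$ is large enough. For every $x\in\Omega$ with $k(x)>k_0$ there is a set $R(x)$ of at least $\kappa k(x)$ rows, containing every $i$ with $x_i=x$, such that
\[
s_{ij}\ge\kappa h(x)\qquad\text{for } i\in R(x),\quad j\in\Top_q(x'),\quad q\le\kappa k(x),\quad |x'-x|\le\kappa h(x).
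\]
Moreover, $\theta(s_{ij})\le1/(2d\Lambda)$ for all $i\in R(x)$ and all $j$.
\end{lem}

\begin{proof}
Here $\theta(h)=1/k$ by \eqref{eq:k}. Let $x_i\in U_{1/2}$. By Lemma~\ref{lem:local}(b) and \eqref{eq:growth}, row $i$ has $O(k)$ neighbors and all its entries satisfy $\theta(s_{ij})\lesssim1/k$. This gives the last claim for large $K_0$.

For $0<\eta<1/2$, the entries with $s_{il}\le2\eta h$ contribute $O(\eta^\alpha)$ to the row sum, again by \eqref{eq:growth}. Fix $\eta$ so that this contribution is at most $1/(2\Lambda)$. The other entries contribute at least $1/(2\Lambda)$. So at least $c_2k$ columns $l$ have $s_{il}>2\eta h$, for a constant $c_2>0$.

Now let $x_i\in U_\delta$ with $\delta\le1/2$, let $\kappa\le\min\{c_2,1/2\}$, and take $j,q,x'$ as in the statement. By the definition of $\Top_q(x')$, one of those columns $l$ has $D_l(x')\ge D_j(x')$. The function $D_j(\cdot)-D_l(\cdot)$ is affine with gradient $y_l-y_j$, so at $x$ we have
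\[
D_j\le D_l+\kappa h\diam\Omega'\lesssim h .
\]
Applying \eqref{eq:compare} to both $j$ and $l$ gives
\[
s_{ij}\ge s_{il}-\kappa h\diam\Omega'-\delta(2h+D_j+D_l)\ge\eta h ,
\]
provided $\delta$ and $\kappa$ are small constants. Let $R(x)$ be the set of rows in $U_\delta$. By Lemma~\ref{lem:local}(a) and (A1), $\#R(x)\gtrsim\delta^dk$ once $K_0$ is large. Decreasing $\kappa$ finishes the proof.
\end{proof}

We now fix $K_0\ge1/\kappa$ so that both lemmas hold, also with rows and columns exchanged.

To relate $k(x)$ to $\gamma$, define $k_*=k_*(\gamma)$ and $h_*$ by
\begin{equation}\label{eq:star}
k_*=nh_*^{d/2}=1/\theta(h_*),\qquad\text{that is,}\qquad \gamma=\frac{(k_*/n)^{2/d}}{\chi(1/(nk_*))}.
\end{equation}
The map $\gamma\mapsto k_*$ is an increasing bijection of $(0,\infty)$. For $\phi(t)=t^2/2$ it is $k_*=n(\gamma/n^2)^{d/(d+2)}$. This is the discrete form of the scale found in \cite{ggk,yang}. Let $\Omega_\rho$ be the convex set of points of $\Omega$ at distance at least $\rho$ from $\partial\Omega$.

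\begin{lem}[Size of the Blocks]\label{lem:size}
Every row has $O(k_*+\tau)$ neighbors. Moreover, $k(x)\gtrsim\min\{n,k_*^2/n\}$ on $\Omega$, and $k(x)\gtrsim\min\{n,\rho^{d/2}k_*\}$ on $\Omega_\rho$ for $0<\rho\le1$.
\end{lem}

\begin{proof}
Suppose $k>k_0$. If $h\ge h_*$, then $k=1/\theta(h)\le k_*$. If $h<h_*$, then $k\lesssim k_*$ by Lemma~\ref{lem:local}(c). So always $k\lesssim k_*+\tau$, and Lemma~\ref{lem:local}(b) at $x=x_i$ gives the first claim.

The lower bounds are clear if $k\ge k_*$. Otherwise $h>h_*$ by \eqref{eq:k}. By Lemma~\ref{lem:local}(c) and \eqref{eq:scale}, $B$ contains a homothetic copy of $Y$ with ratio $\gtrsim\min\{h,1\}$. Since $|Y|\gtrsim1$ and $Y\subset\Omega'$, the width of $Y$ is $\gtrsim1$ in every direction. If $h\ge1$, then $k\gtrsim n$. If $h<1$, then $k\gtrsim nh^d\ge k_*^2/n$ and $w(e)\gtrsim h|e|$.

In the last case $E=\{e:w(e)\le h\}$ has diameter $O(1)$. For $x\in\Omega_\rho$, the set $U_{1/2}$ therefore contains $x+c\rho E$ for a constant $c>0$. Lemma~\ref{lem:local}(b) and \eqref{eq:polar} give $k\gtrsim\rho^dn^2h^d/k\ge\rho^dk_*^2/k$.
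\end{proof}

\section{Well-Posedness of Sparse Inverse OT Problems}\label{sec:well}

We treat three classes of costs: $\mathcal R_d$, its subset $\ED_d$, where we show that the result is sharp, and squared Riemannian distances.

\subsection{Case 1: Costs of dimension at most $d$}

The competing cost in the main theorem is an arbitrary element of $\mathcal R_d$. Nothing is assumed about its points.

\begin{thm}[Uniqueness and Stability]\label{thm:main}
Let Assumptions~\ref{as:phi} and~\ref{as:pts} hold. There is a constant $K$ with the following property. Let $\gamma>0$, and suppose every row and column of $X=\mathcal F(C)$ has at least $m\ge K\tau$ nonzero entries. Let $\tilde X$ be the plan of any $\tilde C\in\mathcal R_d$, for the same $\phi,\gamma$ and any marginals. Then
\begin{equation}\label{eq:stab}
\|C-\tilde C\|_\sim\le K\Big(\frac nm\Big)^{3+2/d}\gamma\,\|\phi'(X)-\phi'(\tilde X)\|_\infty
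\end{equation}
whenever the right-hand side is at most $1$. In particular, $\mathcal F(\tilde C)=X$ implies $\tilde C\sim C$, and it implies $\tilde C=C$ if both costs lie in $\ED_d$.
\end{thm}

\begin{proof}
Put $N=n/m\ge1$ and $\varepsilon=\gamma\|\phi'(X)-\phi'(\tilde X)\|_\infty$. By hypothesis $N^{3+2/d}\varepsilon\le1/K$. No implied constant below depends on $K$, which we take large. Write $\tilde s_{ij}=\langle\tilde x_i,\tilde y_j\rangle-\tilde f_i-\tilde g_j$ as in \eqref{eq:s}. By \eqref{eq:kkt}, $\|s_+-\tilde s_+\|_\infty=\varepsilon$.

\emph{Blocks.}
Since $n\ge m\ge K\tau$, the lemmas of Section~\ref{sec:forward} apply. For every $x\in\Omega$, Lemma~\ref{lem:local} provides a row with $O(k(x))$ neighbors. Thus $k(x)\gtrsim m$. It follows that $k(x)>k_0$ and, by Lemma~\ref{lem:local}(c), that $h(x)\gtrsim N^{-2/d}$. Choose $q\asymp m$ and $h_0\asymp N^{-2/d}$ with
\[
2\tau\le q\le\kappa k(x),\qquad \varepsilon<h_0\le\kappa h(x)\qquad\text{for all }x\in\Omega .
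\]
If $s_{ij}\ge h_0$, then $\tilde s_{ij}>0$ as well. So Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:close}
|s_{ij}-\tilde s_{ij}|\le\varepsilon\qquad\text{on }R(x)\times\Top_q(x')\quad\text{if }|x-x'|\le h_0 .
\end{equation}
Choose $I(x)\subset R(x)$ and $J(x)\subset\Top_q(x)$, each of $d+1$ indices, whose points span simplices of volume $\gtrsim1/N$. The \emph{edge matrix} of a simplex has as columns the $d$ edges leaving one vertex. These edge matrices have norm $O(1)$, and their inverses have norm $O(N)$.

\emph{Local alignment.}
For $x\in\Omega$ define an affine map $A_x:\R^d\to\R^d$ by requiring that
\[
\langle A_xz,y_j\rangle-g_j-\langle z,\tilde y_j\rangle+\tilde g_j\quad\text{be independent of }j\in J(x).
\]
This is a nonsingular system of $d$ linear equations for $A_xz$. For $j\in J(x')$, the difference $s_{ij}-\tilde s_{ij}$ equals $\langle x_i-A_{x'}\tilde x_i,y_j\rangle$ plus a term independent of $j$. So \eqref{eq:close} gives
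\begin{equation}\label{eq:align}
|A_{x'}\tilde x_i-x_i|\lesssim N\varepsilon\qquad(i\in R(x),\ |x-x'|\le h_0).
\end{equation}
Since $N^2\varepsilon$ is small, the points $A_x\tilde x_i$, $i\in I(x)$, span a simplex whose inverse edge matrix has norm $O(N)$. In particular $A_x$ is invertible. By \eqref{eq:align}, $A_{x'}A_x^{-1}$ moves each vertex of this simplex by $O(N\varepsilon)$. Writing affine maps as matrices in homogeneous coordinates, we get
\[
\|A_{x'}A_x^{-1}-\mathrm{Id}\|\lesssim N^2\varepsilon\qquad(|x-x'|\le h_0).
\]

\emph{Global alignment.}
The segment from $x_1$ to $x_i$ lies in $\Omega$ and splits into $O(N^{2/d})$ steps of length at most $h_0$. Put $\varepsilon_1=N^{2+2/d}\varepsilon$, so that $N\varepsilon_1\le1/K$. Multiplying the transition maps along the segment gives $\|A_{x_1}A_{x_i}^{-1}-\mathrm{Id}\|\lesssim\varepsilon_1$. Since $i\in R(x_i)$, \eqref{eq:align} shows that $\hat x_i:=A_{x_1}\tilde x_i$ satisfies $|\hat x_i-x_i|\lesssim\varepsilon_1$ for every $i$. Exchanging rows and columns, there is an invertible affine image $(\hat y_j)$ of $(\tilde y_j)$ with $|\hat y_j-y_j|\lesssim\varepsilon_1$ for every $j$.

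Hence $\tilde C\sim(-\langle\hat x_i,Q\hat y_j\rangle)_{ij}$ for some matrix $Q$. Let $E,F$ be the edge matrices of the true points indexed by $I(x_1)$ and $J(x_1)$. Let $\hat E,\hat F$ be those of the corresponding points $\hat x_i,\hat y_j$. Taking differences in both indices in \eqref{eq:close} removes the shifts and gives $\hat E^\top Q\hat F=E^\top F+O(\varepsilon)$. The inverses of $\hat E$ and $\hat F$ have norm $O(N)$ because $N\varepsilon_1$ is small. Therefore
\[
Q=(E\hat E^{-1})^\top(F\hat F^{-1})+O(N^2\varepsilon)=\mathrm{Id}+O(N\varepsilon_1).
\]
So $\langle\hat x_i,Q\hat y_j\rangle=\langle x_i,y_j\rangle+O(N\varepsilon_1)$ for all $i,j$, which is \eqref{eq:stab}. The last assertions follow from the case $\varepsilon=0$ and \eqref{eq:ed}.
\end{proof}

\begin{rmk}
For the random clouds of Lemma~\ref{lem:random}, the hypothesis is $m\ge K\tau_0\log n$, and $m$ can be read from the observed plan. The marginals and $\gamma$ may depend on the sample. If a fixed fraction of every row and column is nonzero, the constant in \eqref{eq:stab} is independent of $n$, as in \eqref{eq:dense}.
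\end{rmk}

\begin{rmk}
Since $C\notin\mathcal R_{d-1}$, the theorem identifies $C$ as the cost of least dimension that generates $X$. The bound on the dimension cannot be raised. Increasing $C$ at one zero of $X$ gives an inequivalent cost in $\mathcal R_{d+1}$ with the same plan \cite[Proposition 5]{bao}.
\end{rmk}

\subsection{Case 2: Euclidean distance matrices and the threshold}

The next result shows that $K\log n$ cannot be replaced by a small multiple of $\log n$. The obstruction is an isolated cluster of the kind used to disconnect nearest-neighbor graphs \cite{bbsw}.

\begin{thm}[Logarithmic Threshold]\label{thm:sharp}
Let Assumption~\ref{as:phi} hold. Let $x_1,\dots,x_n$ be i.i.d.\ uniform on $[0,1]^d$, let $C_{ij}=|x_i-x_j|^2$, and let $\mu_i=\nu_i=1/n$. There are constants $c,c',K>0$, depending only on $d$ and $\phi$, such that with probability tending to one the following hold for all $\gamma>0$.
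\begin{itemize}
\item[(a)] If $K\log n\le k_*\le n$, every row of $X=\mathcal F(C)$ has $\asymp k_*$ nonzero entries, and $C$ is the only matrix in $\ED_d$ with plan $X$.
\item[(b)] If $k_*\le c\log n$, a continuum of matrices in $\ED_d$ have plan $X$. When $k_*=c\log n$, every row and column nevertheless has at least $c'\log n$ nonzero entries.
\end{itemize}
\end{thm}

Here $X$ is symmetric, by uniqueness of the minimizer. The pairs $(u,v)$ satisfying \eqref{eq:kkt} form a convex set that is invariant under exchanging $u$ and $v$. So we may take $s_{ij}=u_i+u_j-|x_i-x_j|^2$. All row sums of $\theta(s_{ij})$ equal $1$. We first bound $u$ using only the points in one small region.

\begin{lem}\label{lem:pot}
There is a constant $T_0\ge1$ with the following property. If a compact set $Q$ of diameter at most $\sqrt d\,r$ contains more than $T_0/\theta(r^2)$ points, then
\[
u_j\le2r^2+\max_{z\in Q}|x_j-z|^2\qquad\text{for every }j .
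\]
\end{lem}

\begin{proof}
Let $I$ be the set of rows in $Q$ with $u_i\le-r^2$. A neighbor $l$ of $i\in I$ has $u_l>r^2+|x_i-x_l|^2$. Group these neighbors according to $4^ar^2<u_l\le4^{a+1}r^2$, for $a=0,1,\dots$. Group $a$ lies within distance $2^{a+1}r$ of $Q$, so it splits into $O(1)$ parts of diameter at most $2^ar$. Any indices $l,l'$ in one part, possibly equal, have $s_{ll'}>4^ar^2$. Each part therefore has at most $1/\theta(4^ar^2)$ elements.

Summing over $a$ with \eqref{eq:growth} and using mass balance gives $\#I\le(T_0-1)/\theta(r^2)$ for a constant $T_0$. So more than $1/\theta(r^2)$ rows in $Q$ have $u_i>-r^2$. Since column $j$ sums to $1$, one of them has $s_{ij}<r^2$. This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We work on the event of Lemma~\ref{lem:random}.

\emph{Number of nonzero entries.}
Fix $\xi>0$ and suppose $\xi\log n\le k_*\le n$. Put $r=T\sqrt{h_*}$ with $T=T(\xi)$ large. If $r\le1$, each $x_j$ lies in a cube $Q\subset[0,1]^d$ of side $r$. This cube contains at least $\Lambda^{-1}T^dk_*-\tau>T_0k_*\ge T_0/\theta(r^2)$ points. If $r>1$, take $Q=[0,1]^d$ and note that $n\theta(r^2)\ge(T^2/L)^\alpha>T_0$.

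In both cases Lemma~\ref{lem:pot} gives $u_j\le(d+2)r^2$. By \eqref{eq:growth}, all entries $\theta(s_{ij})$ are at most $1/(c(\xi)k_*)$ for some $c(\xi)>0$. So every row has at least $c(\xi)k_*$ nonzero entries. With $\xi=1$, Lemma~\ref{lem:size} and Theorem~\ref{thm:main} give (a). With $\xi=c$, we get the last sentence of (b).

\emph{An isolated cluster.}
Now define $r$ by $nr^d=\ell:=c\log n$, and fix an integer $M>1+2\sqrt d+\sqrt{d+4}$. Consider a cubic array of $(2M+1)^d$ grid cubes of side $r$. Call it \emph{good} if the central cube and each cube of the outer layer contain exactly $\lfloor T_0\ell\rfloor+1$ points, while all its other cubes are empty.

For a Poisson process of intensity $n$, an array is good with probability at least $e^{-O(\ell)}$. This exceeds $n^{-1/2}$ if $c$ is small. There are $\gtrsim n/\log n$ disjoint arrays in the unit cube, and they are independent. The process has exactly $n$ points with probability $\gtrsim n^{-1/2}$. So our sample has no good array with probability at most $O(\sqrt n)\exp(-c_3\sqrt n/\log n)$ for some $c_3>0$, which tends to zero.

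Take a good array with center $z$, and any $\gamma$ with $k_*\le\ell$. Then $r^2\ge h_*$ and $1/\theta(r^2)\le\ell$, so Lemma~\ref{lem:pot} applies to every occupied cube of the array. Let $x_i$ lie in the central cube and $x_j$ outside it. The segment from $z$ to $x_j$ meets the outer layer at a point $p$. With $t=|x_j-p|$ we have
\[
u_i\le(d+2)r^2,\qquad u_j\le2r^2+(t+\sqrt d\,r)^2,\qquad |x_i-x_j|\ge t+(M-1-\sqrt d)\,r .
\]
By the choice of $M$, $s_{ij}<0$.

Translate the points of the central cube by a small vector and keep $u$ fixed. The values $s_{ij}$ within the cluster and within its complement do not change, and those between them stay negative. By \eqref{eq:kkt} the plan is unchanged, while the distances between the two parts vary.
\end{proof}

\subsection{Case 3: Squared Riemannian distances}

For continuous marginals, finite dimension of the cost can be replaced by Riemannian structure. Let $\mathcal M$ be a closed connected smooth manifold. For a smooth metric $\mathfrak g$, put $c=\frac12\operatorname{dist}_{\mathfrak g}^2$. We consider plans whose density $p$ has the continuous form of \eqref{eq:kkt}:
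\begin{equation}\label{eq:cont}
\gamma\chi(p)=(u\oplus v-c)_+\qquad\text{with }u,v\text{ continuous}.
\end{equation}
We also require that $p$ vanish identically on no row $\{x\}\times\mathcal M$ and no column $\mathcal M\times\{y\}$. This holds whenever its row and column integrals are everywhere positive. The support may be arbitrarily thin.

\begin{thm}\label{thm:riem}
If the same such density $p$ satisfies \eqref{eq:cont} for two smooth metrics $\mathfrak g$ and $\tilde{\mathfrak g}$, with the same $\gamma$ and $\chi$, then $\mathfrak g=\tilde{\mathfrak g}$.
\end{thm}

\begin{proof}
On the open set $S=\{p>0\}$ we have $c-\tilde c=a\oplus b$, where $a=u-\tilde u$ and $b=v-\tilde v$. Let $x_0$ maximize $v$. Then $y\mapsto v(y)-c(x_0,y)$ is largest at $x_0$, so $(x_0,x_0)\in S$. Choose an open $W\ni x_0$ with $W\times W\subset S$. Both costs are symmetric and vanish on the diagonal, so $a=-b$ is constant on $W$. After shifting $\tilde u,\tilde v$ by opposite constants, $a=b=0$ on $W$. Then $c=\tilde c$ on $W\times W$, so $\mathfrak g=\tilde{\mathfrak g}$ on $W$.

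Let $\mathcal A$ be the interior of $\{a=0,\ \mathfrak g=\tilde{\mathfrak g}\}$, and define $\mathcal B$ in the same way with $b$. We claim that for $(x_1,y_1)\in S$, we have $x_1\in\mathcal A$ if and only if $y_1\in\mathcal B$. By symmetry it suffices to prove one direction.

Suppose $y_1\in\mathcal B$, and take an open neighborhood $U\times V\subset S$ of $(x_1,y_1)$ with $V\subset\mathcal B$. For $x\in U$, remove from $V$ the cut loci of $x$ for both metrics. These are closed null sets, so a nonempty open set $V_x$ remains. On $V_x$ we have $d_yc=d_y\tilde c$, and hence
\[
2c=|d_yc|^2_{\mathfrak g}=|d_y\tilde c|^2_{\tilde{\mathfrak g}}=2\tilde c .
\]
Thus $a=0$ on $U$, and $c=\tilde c$ on $U\times V$. For $y\in V_x$, the covector $d_xc=d_x\tilde c$ has squared norm $2c$ in both metrics. It is the $\mathfrak g$-dual of $-\exp_x^{-1}y$, so it ranges over a nonempty open subset of $T_x^*\mathcal M$. Two quadratic forms that agree on such a set are equal. So $U\subset\mathcal A$, which proves the claim.

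Finally, let $x$ lie in the closure of $\mathcal A$ and choose $y$ with $(x,y)\in S$. Then $(x',y)\in S$ for some $x'\in\mathcal A$. The claim gives $y\in\mathcal B$, and then $x\in\mathcal A$. So $\mathcal A$ is nonempty, open and closed, and equals $\mathcal M$.
\end{proof}

\section{An Exact Algorithm for Sparse Inverse OT}\label{sec:alg}

We return to the finite problem, under Assumptions~\ref{as:phi} and~\ref{as:pts} with $n\ge2\Lambda k_0$.

\subsection{Recovery by peeling}

Algorithm~\ref{alg:peel} fixes coordinates on one positive block and then solves for one row or column at a time. It needs neither the points nor the domains.

\begin{algorithm}[h]
\caption{Peeling for Sparse IOT}\label{alg:peel}
\begin{algorithmic}[1]
\REQUIRE The values $s_{ij}=\gamma\chi(X_{ij})$ on the support of $X$, the dimension $d$, and a row $i_0$.
\STATE Let $j_0,\dots,j_d$ carry the $d+1$ largest entries of row $i_0$. Find $d$ further rows $i_1,\dots,i_d$ that are neighbors of all these columns.
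\STATE Set $\bar x_{i_0}=0$, let $\bar x_{i_1},\dots,\bar x_{i_d}$ be the standard basis, and set $\bar f_{i_a}=-s_{i_aj_0}$ for $0\le a\le d$. Mark these rows as solved.
\WHILE{an unsolved row or column has $d+1$ solved neighbors}
\STATE Find its $d+1$ unknowns from the equations $\langle\bar x_i,\bar y_j\rangle-\bar f_i-\bar g_j=s_{ij}$ at these neighbors. Mark it as solved.
\ENDWHILE
\RETURN The factors of $\bar C_{ij}=-\langle\bar x_i,\bar y_j\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:peel}
Let $V\subset\Omega$ be convex, with $x_{i_0}\in V$ and $k(x)>k_0$ on $V$. Then Algorithm~\ref{alg:peel} is well defined and solves every row in $V$. Every $\tilde C\in\mathcal R_d$ with $\mathcal F(\tilde C)=X$ is equivalent to $\bar C$ on the solved rows and columns.

Under the hypotheses of Theorem~\ref{thm:main}, the algorithm returns $\bar C\sim C$ from any starting row. It uses $O(\operatorname{nnz}X)$ arithmetic operations, where $\operatorname{nnz}X$ is the number of nonzero entries.
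\end{prop}

\begin{proof}
Take $q=d+1\le\kappa k_0$ in Lemma~\ref{lem:block}. Since $s_{i_0j}+D_j(x_{i_0})$ does not depend on $j$, the columns $j_0,\dots,j_d$ lie in $\Top_q(x_{i_0})$. The set $R(x_{i_0})$ supplies the rows required in line 1.

Let $\tilde s$ be any array of the form \eqref{eq:s} with $\tilde s_+=s_+$. It satisfies the identity
\[
\tilde s_{ij}=\langle\tilde x_i-\tilde x_{i_0},\tilde y_j-\tilde y_{j_0}\rangle+\tilde s_{ij_0}+\tilde s_{i_0j}-\tilde s_{i_0j_0}.
\]
On the starting block $\tilde s=s$, so the inner products with indices $(i_a,j_b)$, $1\le a,b\le d$, equal those of the true points. By (A1) they form an invertible matrix. Hence the edge matrix $\tilde E$ of $\tilde x_{i_0},\dots,\tilde x_{i_d}$ is invertible. The normalized coordinates
\begin{equation}\label{eq:normal}
\tilde E^{-1}(\tilde x_i-\tilde x_{i_0}),\qquad \tilde E^\top(\tilde y_j-\tilde y_{j_0}),\qquad -\tilde s_{ij_0},\qquad \tilde s_{i_0j_0}-\tilde s_{i_0j}
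\end{equation}
represent $\tilde s$ and agree with line 2.

For $\tilde s=s$, the first two families are invertible affine images of the true points. By (A1) and induction, every system in line 4 is nonsingular and returns these coordinates. The coordinates \eqref{eq:normal} of any other $\tilde s$ satisfy the same systems. So they also agree with the output on all solved indices.

By Lemma~\ref{lem:local}(c), $h_0:=\kappa\inf_\Omega h$ is positive. Let $x,x'\in V$ with $|x-x'|\le h_0$, and suppose that $\Top_q(x')$ contains $d+1$ solved columns. By Lemma~\ref{lem:block}, all rows of $R(x)$ get solved, and then all columns of $\Top_q(x)$. Moving along segments from $x_{i_0}$, we solve $R(x_i)\ni i$ for every $x_i\in V$.

Under the hypotheses of Theorem~\ref{thm:main}, its proof shows that we may take $V=\Omega$. Every column has at least $d+1$ neighbors, so all columns are solved too. If we keep a count of solved neighbors for each index, each nonzero entry is visited $O(1)$ times. There are at most $2n$ linear systems, each of size $d+1$.
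\end{proof}

\subsection{Guarantees in terms of the regularization weight}

Theorem~\ref{thm:main} puts a condition on the observed plan. The next theorem puts it on $\gamma$ instead, through \eqref{eq:star}, for all admissible marginals. Let $I_\rho$ be the set of rows in $\Omega_\rho$ and $J_\rho$ the set of columns in $\Omega'_\rho$.

\begin{thm}\label{thm:gamma}
Let Assumptions~\ref{as:phi} and~\ref{as:pts} hold. There are constants $K$ and $\rho_0>0$ such that the following hold when $n\ge K\tau$. Let $X=\mathcal F(C)=\mathcal F(\tilde C)$ with $\tilde C\in\mathcal R_d$.
\begin{itemize}
\item[(a)] Every row and column of $X$ has at most $K(k_*+\tau)$ nonzero entries.
\item[(b)] If $0<\rho\le\rho_0$ and $k_*\ge K\rho^{-d/2}\tau$, then $\tilde C\sim C$ on $I_\rho\times J_\rho$.
\item[(c)] If $k_*\ge K\sqrt{n\tau}$, then $\tilde C\sim C$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) is in Lemma~\ref{lem:size}. In (c), that lemma gives $k>k_0$ on $\Omega$, and likewise on $\Omega'$ for the transposed problem. By Proposition~\ref{prop:peel} all rows are solved. By the last claim of Lemma~\ref{lem:block}, every column has at least $2d\ge d+1$ neighbors, so all columns are solved.

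In (b), Lemma~\ref{lem:size} gives $k>k_0$ on $\Omega_\rho$ and on $\Omega'_\rho$. Cover $\Omega\setminus\Omega_{\rho_0}$ by the grid cubes of side $\rho_0$ that meet it. Their intersections with $\Omega$ are convex and have total volume $O(\rho_0)$. By (A1), only $O(\rho_0n)$ rows lie outside $I_\rho$, once $K$ is large in terms of $\rho_0$. The same holds for columns.

Run Algorithm~\ref{alg:peel} from a row of $I_\rho$. It solves all of $I_\rho$. An unsolved column of $J_\rho$ has at most $d$ neighbors in $I_\rho$, and its entries $\theta(s_{ij})$ are at most $1/(2d\Lambda)$. It therefore receives mass at least $1/(2\Lambda)$ from rows outside $I_\rho$. So there are only $O(\rho_0n)$ such columns. For small $\rho_0$, at least $n/2\ge d+1$ columns of $J_\rho$ are solved.

Write both $s$ and $\tilde s$ in the coordinates \eqref{eq:normal}. Their row points agree on $I_\rho$, and their column points agree on $d+1$ elements of $J_\rho$. Now run the algorithm on the transposed plan, from a column of $J_\rho$. It solves all of $J_\rho$, so on $J_\rho$ one family of column points is an affine image of the other. This affine map fixes $d+1$ affinely independent points and is thus the identity. This proves (b).
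\end{proof}

\begin{rmk}
For the random clouds of Lemma~\ref{lem:random} and fixed $\rho\le\rho_0$, choose $\gamma$ with $k_*=K\rho^{-d/2}\tau_0\log n$. With high probability the plan has $O(\rho^{-d/2}n\log n)$ nonzero entries. It determines the cost exactly, up to shifts, on all but an $O(\rho)$ fraction of the rows and columns.
\end{rmk}

\section{Conclusion and Future Work}\label{sec:end}

For low-dimensional costs on points that fill convex bodies evenly, with comparable weights and a regularizer of power-type growth, sparsity is compatible with uniqueness, stability and fast exact recovery. On random points, a large multiple of $\log n$ nonzero entries in every row and column suffices, and a small multiple does not.

Several questions remain. We do not know whether the boundary layer in Theorem~\ref{thm:gamma}(b) can be removed at $k_*\asymp\log n$ for all admissible marginals. The exponent $3+2/d$ and the dependence of the constants on $d$ have not been optimized. Algorithm~\ref{alg:peel} is analyzed only for exact data, and it would be useful to have an efficient method that attains \eqref{eq:stab} under noise. Finally, convexity of the domains is used throughout Lemma~\ref{lem:local}, so nonconvex supports and finite samples from manifolds need another argument.

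\appendix
\section{Proof of Lemma~\ref{lem:random}}

\begin{proof}
Affine independence holds almost surely. Let $\pi$ be the sampling law of one cloud and $\pi_n$ its empirical measure. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. Suppose a class of sets cuts out at most $\mathsf S$ subsets from any $2n$ points, and put $t=4\log(4\mathsf S/\delta)$. Then each of the bounds
\[
\pi(P)-\pi_n(P)\le\sqrt{\pi(P)\,t/n},\qquad \pi_n(P)-\pi(P)\le\sqrt{\pi_n(P)\,t/n}
\]
holds for all $P$ in the class with probability at least $1-\delta$.

A simplex is an intersection of $d+1$ half-spaces, so Sauer's lemma gives $\mathsf S\le(2n+1)^{(d+1)^2}$ for simplices. Take $\delta=1/(4n)$, so that $t=O(\log n)$. With probability at least $1-1/n$, both clouds satisfy
\[
\tfrac12n\pi(P)-t\le n\pi_n(P)\le2n\pi(P)+t\qquad\text{for all simplices }P .
\]
By \eqref{eq:simplex}, a compact convex set $A$ of positive volume contains a simplex of volume at least $d^{-d}|A|$ and lies in one of volume at most $d^d|A|$. If $|A|=0$, it lies in simplices of arbitrarily small volume. The density bounds now give (A1).
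\end{proof}

\end{document}
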